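\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{prob*}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\K}[2]{[\,#1,#2\,]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}{\overline}
\newcommand{\ort}{[\bot]}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title[Parameters of Indefinite Smoothing Splines]{A Classification of the Sets of Parameters for which an Indefinite Smoothing Spline Exists}
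\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the sets of parameters for which an indefinite abstract smoothing problem with a fixed datum is solvable. The operators $T$ and $V$ of the problem are assumed to be surjective, with a nondegenerate interval of admissible parameters. If $N(T)+N(V)$ is closed, every nonzero interior parameter gives a solution. If it is not closed and its closure has finite codimension $d$, then either the same is true or at most $d$ parameters give a solution. In the remaining case the only general restriction is that the set be an $F_\sigma$. Each set allowed by these rules occurs after an arbitrarily small compact perturbation which preserves both nullspaces and the interval.
\end{abstract}

\maketitle

\section{Introduction}

The variational theory of splines in Hilbert spaces goes back to Atteia \cite{Att}, see also \cite{Lau,CMS}. Giribet, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM10} carried it over to Krein spaces. Let $\HH$ be a Hilbert space, let $\KK$ and $\EE$ be Krein spaces, and let $T:\HH\to\KK$ and $V:\HH\to\EE$ be bounded operators. For $z\in\EE$ and a real $\rho\neq0$, the \emph{smoothing splines} to $z$ are the minimizers of
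\begin{equation}\label{func}
x\mapsto \K{Tx}{Tx}+\rho\K{Vx-z}{Vx-z},\qquad x\in\HH.
\end{equation}
They form a set $sm(\rho,z)$. The \emph{interpolating splines} to $z$ minimize $\K{Tx}{Tx}$ subject to $Vx=z$, and they form a set $sp(z)$. We treat both problems together by writing $sm(\infty,z):=sp(z)$.

The functional \eqref{func} is unbounded below unless $\rho$ lies in the closed interval of \emph{admissible parameters}
\[
I=\{\rho\in\RR:\ M_\rho\geq0\},\qquad\text{where } M_\rho:=T^\#T+\rho V^\#V.
\]
Set
\[
\Omega=(I\setminus\{0\})\cup\{\infty\},\qquad \Omega_0=(\inte I\setminus\{0\})\cup\{\infty\}.
\]
Thus $\Omega\setminus\Omega_0$ consists of the finite nonzero endpoints of $I$.

For surjective $T$ and $V$, Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM} described $I$. They proved that, for a fixed $\rho\in I\setminus\{0\}$, a smoothing spline to $z$ exists exactly when $V^\#z\in R(M_\rho)$. They also related solvability for large sets of data to the regularity or pseudo-regularity of the range of $L=(T,V)$, and they compared smoothing with interpolation. Their criterion does not tell how solvability depends on $\rho$, which leads to the following question.

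\begin{prob*}
Determine which subsets of $\Omega$ arise as the \emph{solvability set}
\[
\Lambda(z)=\{\rho\in\Omega:\ sm(\rho,z)\neq\varnothing\}
\]
of a datum $z\in\EE$.
\end{prob*}

The closest later work is \cite{pencils}. There the same authors showed that $N(M_\rho)$ and $R(M_\rho^{1/2})$ are constant on $\inte I$. For closed range $T$ and $V$ they also showed that nondegeneracy, pseudo-regularity and regularity of $R(L)$ pass from one interior parameter to all the others. Contino \cite{Contino} studied solvability for all data, and the quadratically constrained problem is treated in \cite{ILS,QP}. As far as we know, the sets $\Lambda(z)$ have not been described, even in Hilbert spaces.

The results of \cite{pencils} might suggest that $\Lambda(z)$ contains all nonzero interior parameters or none. We show that this is false, and that the answer is governed by
\[
\N:=N(T)+N(V)\qquad\text{and}\qquad d:=\dim\N^\bot .
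\]
Assume that $T$ and $V$ are surjective and $\inte I\neq\varnothing$. Our main result, Theorem \ref{main}, gives the following list.
\begin{enumerate}
\item[(a)] If $\N$ is closed, then $\Lambda(z)\supseteq\Omega_0$.
\item[(b)] If $\N$ is not closed and $d<\infty$, then $\Lambda(z)\supseteq\Omega_0$ or $\Lambda(z)$ has at most $d$ elements.
\item[(c)] If $\N$ is not closed and $d=\infty$, then $\Lambda(z)$ is an $F_\sigma$ set.
\end{enumerate}
It also says that the list is exact. Every set in it is a solvability set after an arbitrarily small compact perturbation of $T$ and $V$ which preserves $N(T)$, $N(V)$ and $I$. In case (c) one perturbation serves for all $F_\sigma$ sets. For instance, there is a classical smoothing problem in Hilbert spaces which is solvable precisely for the positive rational parameters. Case (c) is analogous to Nikol'skaya's theorem \cite{Nik} that the point spectra of operators in a separable Hilbert space are the $F_\sigma$ sets, but we do not use that result.

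Section 2 fixes notation and collects the standard facts we need. Section 3 reduces all the problems $sm(\rho,z)$, $\rho\in\Omega$, to a pair of operators independent of $\rho$, and uses this to sharpen several results of \cite{GMM}. Section 4 establishes the restrictions on $\Lambda(z)$, some of them for arbitrary bounded operators. Section 5 contains the constructions and the classification.

\section{Preliminaries}

All spaces are complex. We write $\mc{L}(\HH,\KK)$ for the bounded operators, $R(\cdot)$ and $N(\cdot)$ for range and nullspace, and $1$ for the identity. We put $1/\infty=0$. A subset of $\Omega$ is called $F_\sigma$ if its intersection with $\RR$ is a countable union of closed subsets of $\RR$.

A surjective $T\in\mc{L}(\HH,\KK)$ has a bounded right inverse $T^\dag$ with range $N(T)^\bot$, and its adjoint is bounded below. Since $T$ is open, $T^{-1}(\ol{\M})=\ol{T^{-1}(\M)}$ for every subspace $\M$ of $\KK$. In particular, $\M$ is closed if and only if $T^{-1}(\M)$ is closed.

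\subsection{Krein spaces}
We refer to \cite{AI,Bognar}. A fundamental decomposition of a Krein space determines a Hilbert inner product and a symmetry $J$ with $\K{u}{v}=\PI{Ju}{v}$. All the resulting norms are equivalent. Adjoints with respect to $\K{\cdot}{\cdot}$ are marked by $\#$, and orthogonal companions by $\ort$.

A subspace $\M$ is \emph{uniformly positive} if $\K{u}{u}\geq\alpha\|u\|^2$ on $\M$ for some $\alpha>0$. It is \emph{uniformly definite} if this holds for $\K{\cdot}{\cdot}$ or for $-\K{\cdot}{\cdot}$. A closed uniformly definite subspace $\M$ is regular: the space is the direct sum of the Krein spaces $\M$ and $\M^{\ort}$, and the two projections are bounded and selfadjoint.

The next statement contains the normal equations of \cite[Prop.~3.3, Cor.~3.4]{GMM} and \cite[Lemma 3.4]{GMM10}.

\begin{prop}\label{normal}
Let $T$ and $V$ be bounded, and let $z\in\EE$.
\begin{enumerate}
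\item For real $\rho\neq0$, $x\in sm(\rho,z)$ if and only if $\rho\in I$ and $M_\rho x=\rho V^\#z$.
\item If $T(N(V))$ is nonnegative, then $x\in sp(z)$ if and only if $Vx=z$ and $Tx\in T(N(V))^{\ort}$.
\end{enumerate}
\end{prop}

\begin{proof}
Replacing $x$ by $x+y$ adds $2\operatorname{Re}\PI{M_\rho x-\rho V^\#z}{y}+\PI{M_\rho y}{y}$ to \eqref{func}, which gives (1). For (2), expand $\K{T(x+y)}{T(x+y)}$ with $y\in N(V)$.
\end{proof}

For a bounded selfadjoint operator $S$ in a Krein space $\mc{G}$, put
\[
I(S)=\{\rho\in\RR:\ \K{(S+\rho)u}{u}\geq0\ \text{ for all } u\in\mc{G}\}.
\]
The following facts are standard.

\begin{lema}\label{krein}
\begin{enumerate}
\item If $\rho\in\inte I(S)$, then $S+\rho$ is invertible. If $\rho\in I(S)\setminus\inte I(S)$, then $S+\rho$ is not surjective.
\item If $\inte I(S)\neq\varnothing$, then $S=S_+\oplus S_-$ with respect to some fundamental decomposition of $\mc{G}$. Whenever $S$ has this form,
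\[
I(S)=\{\rho\in\RR:\ -\min\sigma(S_+)\leq\rho\leq-\max\sigma(S_-)\},
\]
where an inequality is omitted if the corresponding subspace is trivial.
\end{enumerate}
\end{lema}

\begin{proof}
(1) Let $G=J(S+\rho)\geq0$, and suppose that $\rho\pm\delta\in I(S)$ with $\delta>0$. The Cauchy--Schwarz inequality for the positive operators $G\pm\delta J$ gives $\delta|\PI{Ju}{v}|\leq\|G^{1/2}u\|\,\|G^{1/2}v\|$. Taking $v=Ju$ shows that $G^{1/2}$ is bounded below, so $G$ is invertible. Conversely, if $G\geq 0$ is surjective then it is invertible. Hence $G\pm\delta J\geq0$ for small $\delta$, and $\rho$ is an interior point.

(2) Take $\rho\in\inte I(S)$. Then $(u,v):=\K{(S+\rho)u}{v}$ is an equivalent Hilbert inner product, and $\K{u}{v}=((S+\rho)^{-1}u,v)$. The spectral subspaces of the invertible $(\cdot,\cdot)$-selfadjoint operator $(S+\rho)^{-1}$ for the two half-lines give the decomposition. Finally, $\rho\in I(S)$ means that $S_++\rho\geq0$ and $S_-+\rho\leq0$ as Hilbert space operators.
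\end{proof}

\section{Existence of smoothing and interpolating splines}

In this section $T$ and $V$ are surjective and $I\setminus\{0\}\neq\varnothing$. The operator $V^\#V$ may be indefinite or semidefinite. Put
\[
\KK_0=\ol{T(N(V))},\qquad \DD=V(N(T)),\qquad \EE_0=\ol{\DD}.
\]
Since $V^{-1}(\DD)=\N$, we have $\DD=\EE_0$ if and only if $\N$ is closed.

In \cite[Prop.~4.5]{GMM} it is shown that $T(N(V))$ is uniformly positive when $R(L)$ is nonnegative and pseudo-regular. Pseudo-regularity is not needed for this.

\begin{lema}\label{unif}
The subspace $\KK_0$ is uniformly positive, and $\EE_0$ is uniformly definite.
\end{lema}

\begin{proof}
Take $\rho\in I\setminus\{0\}$. Then $\|M_\rho x\|^2\leq c\PI{M_\rho x}{x}$ with $c=1+\|M_\rho\|$. Hence
\[
\|T^\#Tx\|^2\leq c\K{Tx}{Tx}\quad(x\in N(V)),\qquad \rho^2\|V^\#Vx\|^2\leq c\rho\K{Vx}{Vx}\quad(x\in N(T)).
\]
Now use that $T^\#$ and $V^\#$ are bounded below, and pass to the closures.
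\end{proof}

Let $\KK_1=\KK_0^{\ort}$ and $\EE_1=\EE_0^{\ort}$. Let $P_j$ and $Q_j$ be the selfadjoint projections onto $\KK_j$ and $\EE_j$, and write $z_j=Q_jz$ for $z\in\EE$. The operators $P_1T:\HH\to\KK_1$ and $Q_1V:\HH\to\EE_1$ are surjective, and they have the same nullspace $T^{-1}(\KK_0)=\ol{\N}=V^{-1}(\EE_0)$. Therefore $\dim\EE_1=d$, and there is a unique invertible $U\in\mc{L}(\EE_1,\KK_1)$ with
\[
UQ_1V=P_1T.
\]
Define
\[
S=U^\#U\in\mc{L}(\EE_1),\qquad C=Q_0VT^\dag U\in\mc{L}(\EE_1,\EE_0),\qquad S_\rho=1+\rho^{-1}S\quad(\rho\in\Omega).
\]
The operator $S$ is selfadjoint and invertible. It plays the role of a Schur complement of $T^\#T$, cf.\ \cite{CMM}. From $UQ_1VT^\dag U=P_1U=U$ we get
\begin{equation}\label{VTU}
VT^\dag Uu=Cu+u,\qquad u\in\EE_1.
\end{equation}
These definitions and the next lemma depend on the assumption $I\setminus\{0\}\neq\varnothing$ only through the conclusion of Lemma \ref{unif}.

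\begin{lema}\label{interval}
It holds that $I=\{\rho\in I(S):\ \rho\K{e}{e}\geq0 \text{ for all } e\in\EE_0\}$. Moreover, $S_\rho$ is invertible for $\rho\in\Omega_0$, and it is not surjective for $\rho\in\Omega\setminus\Omega_0$.
\end{lema}

\begin{proof}
For $x\in\HH$ and $u=Q_1Vx$,
\[
\PI{M_\rho x}{x}=\K{P_0Tx}{P_0Tx}+\rho\K{Q_0Vx}{Q_0Vx}+\K{(S+\rho)u}{u}.
\]
This gives the inclusion $\supseteq$. For the other one, fix $u\in\EE_1$ and let $x$ run over $T^\dag Uu+N(T)$. Then $P_0Tx=0$ and $Q_1Vx=u$, while $Q_0Vx$ runs over the dense subset $Cu+\DD$ of $\EE_0$. So $\rho\in I$ implies $\rho\K{e}{e}+\K{(S+\rho)u}{u}\geq0$ for all $e\in\EE_0$ and $u\in\EE_1$.

The condition involving $\EE_0$ depends only on the sign of $\rho$. Thus a nonzero $\rho\in I$ is interior to $I$ if and only if it is interior to $I(S)$, and Lemma \ref{krein} applies.
\end{proof}

\begin{thm}\label{reduction}
Let $\rho\in\Omega$ and $z\in\EE$. Then $x\in sm(\rho,z)$ if and only if there is $u\in\EE_1$ such that
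\begin{equation}\label{system}
S_\rho u=z_1,\qquad Tx=Uu,\qquad Vx=z_0+u.
\end{equation}
Consequently, $sm(\rho,z)$ is the disjoint union of the sets $sp(z_0+u)$ over the solutions of $S_\rho u=z_1$, and
\begin{equation}\label{crit}
\rho\in\Lambda(z)\iff\text{there is $u\in\EE_1$ with $S_\rho u=z_1$ and $z_0-Cu\in\DD$.}
\end{equation}
\end{thm}

\begin{proof}
Put $u=Q_1Vx$, which is the only possible choice in \eqref{system}. The last two equations in \eqref{system} then say that $P_0Tx=0$ and $Q_0(Vx-z)=0$. So for $\rho=\infty$ the first assertion is Proposition \ref{normal}(2).

For finite $\rho$, we have $x\in sm(\rho,z)$ if and only if
\[
\K{Tx}{Ty}+\rho\K{Vx-z}{Vy}=0\qquad\text{for all } y\in\HH.
\]
Taking $y\in N(V)$ forces $P_0Tx=0$, and taking $y\in N(T)$ forces $Q_0(Vx-z)=0$. Under these two conditions the left-hand side equals $\rho\K{S_\rho u-z_1}{Q_1Vy}$. This vanishes for all $y$ exactly when $S_\rho u=z_1$.

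The description as a union follows by comparing \eqref{system} for $\rho$ and for $\infty$. Finally, $Tx=Uu$ means that $x=T^\dag Uu+y$ with $y\in N(T)$. Then $Vx=Cu+Vy+u$ by \eqref{VTU}, which gives \eqref{crit}.
\end{proof}

This turns the inclusions of \cite[Prop.~4.8]{GMM} into an equality. It also describes the subspaces of admissible data
\[
\mc{A}_\rho=\{z\in\EE:\ sm(\rho,z)\neq\varnothing\}.
\]
For finite $\rho$, item (1) below is close to the results on regularity of $R(L)$ in \cite{GMM,pencils}. For $\rho=\infty$ it replaces the hypothesis of \cite[Cor.~4.6]{GMM} by a necessary and sufficient one. Item (2) shows that the conditions of \cite[Prop.~3.7]{GMM} hold as soon as $\mc{A}_\rho$ is closed.

\begin{cor}\label{adm}
Let $\rho\in\Omega$.
\begin{enumerate}
\item $\mc{A}_\rho=\EE$ if and only if $\rho\in\Omega_0$ and $\N$ is closed.
\item $\mc{A}_\rho$ is closed if and only if $R(S_\rho)$ is closed and $\DD+C(N(S_\rho))=\EE_0$. In this case, if $\rho$ is finite, $\mc{A}_\rho=V(N(M_\rho))^{\ort}$.
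\item If $R(C)\subseteq\DD$, the spaces $\mc{A}_\lambda$, $\lambda\in\Omega_0$, all coincide. Otherwise none of them is contained in another one.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{crit},
\[
Q_1(\mc{A}_\rho)=R(S_\rho)\qquad\text{and}\qquad\mc{A}_\rho\cap\EE_0=\DD+C(N(S_\rho)).
\]
Together with Lemma \ref{interval}, this gives (1).

(2) If $\mc{A}_\rho$ is closed, it contains $\ol{\DD}=\EE_0$. Whenever it contains $\EE_0$, it equals $\EE_0\dotplus R(S_\rho)$. The equivalence follows, and in this case $\mc{A}_\rho=N(S_\rho)^{\ort}$.

For finite $\rho$ we have $N(M_\rho)=sm(\rho,0)$, so $V(N(M_\rho))=\{u\in N(S_\rho):Cu\in\DD\}$. It remains to show that this subspace is dense in $N(S_\rho)$. The map $(y,v)\mapsto Vy+Cv$ from $N(T)\times N(S_\rho)$ onto $\EE_0$ is open. Given $u\in N(S_\rho)$, take $e_n\in\DD$ with $e_n\to Cu$, and write $Cu-e_n=Vy_n+Cv_n$ with $v_n\to0$. Then $C(u-v_n)\in\DD$ and $u-v_n\to u$.

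(3) For $\lambda\in\Omega_0$ we have $\mc{A}_\lambda=\{z:z_0-CS_\lambda^{-1}z_1\in\DD\}$. Hence $\mc{A}_\lambda\subseteq\mc{A}_\mu$ if and only if $C(S_\lambda^{-1}-S_\mu^{-1})$ maps into $\DD$. If $\lambda\neq\mu$, the operator $S_\lambda^{-1}-S_\mu^{-1}=(\mu^{-1}-\lambda^{-1})S_\lambda^{-1}SS_\mu^{-1}$ is invertible, so the condition is $R(C)\subseteq\DD$.
\end{proof}

\section{Restrictions on the solvability sets}

Our first restrictions need no assumption on the ranges of $T$ and $V$.

\begin{thm}\label{general}
Let $T\in\mc{L}(\HH,\KK)$ and $V\in\mc{L}(\HH,\EE)$ be arbitrary.
\begin{enumerate}
\item Every $\Lambda(z)$ is an $F_\sigma$ set.
\item If $n=\dim\big(R(T^\#T)\cap R(V^\#)\big)$ is finite and $\Lambda(z)\cap\RR$ has more than $n$ elements, then $\Lambda(z)\supseteq\inte I\setminus\{0\}$.
\item The set of real $\rho\neq0$ such that $sm(\rho,z)\neq\varnothing$ for every $z\in\EE$ is either empty or equal to $\inte I\setminus\{0\}$.
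\end{enumerate}
\end{thm}

\begin{proof}
(1) For $k\in\NN$, consider the $\rho\in I$ with $|\rho|\geq1/k$ for which $M_\rho x=\rho V^\#z$ has a solution of norm at most $k$. They form a closed set, because bounded sequences in $\HH$ have weakly convergent subsequences. The union of these sets is $\Lambda(z)\cap\RR$.

\smallskip
(2) Write $A=T^\#T$ and $B=V^\#V$, and let $Aw_1,\dots,Aw_n$ be a basis of $R(A)\cap R(V^\#)$. For $\rho\in I\setminus\{0\}$ and $t=1/\rho$, the normal equation is $(tA+B)x=V^\#z$. Any solution has $Ax\in R(V^\#)$, so it lies in $N(A)+\operatorname{span}\{w_j\}$. Let $\pi$ be the quotient map onto the vector space $\HH/B(N(A))$, and put $f_j(t)=\pi(tA+B)w_j$. Then
\[
\rho\in\Lambda(z)\iff \pi V^\#z\in\operatorname{span}\{f_1(t),\dots,f_n(t)\}.
\]
The exterior product $\pi V^\#z\wedge f_1(t)\wedge\dots\wedge f_n(t)$ is a polynomial in $t$ of degree at most $n$. It has more than $n$ zeros, so it vanishes identically.

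It remains to see that the $f_j(t)$ are linearly independent when $\rho\in\inte I\setminus\{0\}$. A relation $\sum c_jf_j(t)=0$ gives a vector $x\in\sum c_jw_j+N(A)$ with $M_\rho x=0$. For small $\delta>0$ we have $0\leq M_{\rho\pm\delta}\leq2M_\rho$, so $M_{\rho\pm\delta}x=0$. Hence $\sum c_jAw_j=Ax=0$, and all the $c_j$ vanish.

\smallskip
(3) Suppose that $\rho$ belongs to the set. Then $M:=M_\rho\geq0$ and $R(V^\#)\subseteq R(M)$. By Douglas' lemma \cite{Douglas}, $V^\#=MX$ for some $X\in\mc{L}(\EE,\HH)$. With $Y=M^{1/2}X$ we have $V=Y^\#M^{1/2}$. This gives a factorization of the kind used in \cite[\S2]{QP}:
\[
M_\lambda=M^{1/2}Z_\lambda M^{1/2},\qquad Z_\lambda=1+(\lambda-\rho)YY^\#.
\]
The selfadjoint operator $YY^\#$ has range in $R(M^{1/2})$. Hence $\lambda\in I$ if and only if $Z_\lambda\geq0$, and in particular $\rho\in\inte I$.

Any $\lambda\in\inte I$ can be written as $\theta\rho+(1-\theta)\lambda'$ with $\lambda'\in I$ and $0<\theta\leq1$. Then $Z_\lambda\geq\theta$ is invertible, and therefore so is $1+(\lambda-\rho)Y^\#Y=1+(\lambda-\rho)VX$. Since $M_\lambda X=V^\#(1+(\lambda-\rho)VX)$, we conclude that $R(V^\#)\subseteq R(M_\lambda)$.
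\end{proof}

For surjective operators the number $n$ in (2) equals $d$. In that case the count can include the parameter $\infty$, and the possible sets of interior parameters can be determined for each individual pair $(T,V)$.

\begin{prop}\label{finite}
Assume that $T$ and $V$ are surjective, $\inte I\neq\varnothing$, $\N$ is not closed and $d<\infty$.
\begin{enumerate}
\item Every $\Lambda(z)$ contains $\Omega_0$ or has at most $d$ elements.
\item There is an integer $0\leq\nu\leq d$ such that the sets $\Lambda(z)\cap\Omega_0$, $z\in\EE$, are exactly $\Omega_0$ and its subsets with at most $\nu$ elements.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\pi$ be the quotient map onto the vector space $\EE_0/\DD\neq\{0\}$, and put
\[
f_z(t)=\pi z_0-\pi C(1+tS)^{-1}z_1.
\]
This is a rational function with values in a finite-dimensional space, and it has no poles on $\Theta_0=\{1/\rho:\rho\in\Omega_0\}$. By \eqref{crit}, a point $\rho\in\Omega_0$ belongs to $\Lambda(z)$ if and only if $f_z(1/\rho)=0$.

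(1) By Lemma \ref{krein}, $S$ is diagonalizable. Write $z_1$ as a sum of $m$ nonzero eigenvectors with distinct eigenvalues $s_1,\dots,s_m$. Then $f_z(t)\prod_j(1+ts_j)$ is a polynomial of degree at most $m$. So either $f_z=0$, or $f_z$ has at most $m$ zeros in $\Theta_0$, counted with multiplicity.

If $\beta\in\Lambda(z)\setminus\Omega_0$, then $-\beta$ is an eigenvalue of $S$ by Lemma \ref{interval}. It differs from $s_1,\dots,s_m$, because $z_1\in R(S_\beta)$. Thus there are at most $d-m$ such points.

(2) The functions $f_z$ form a nonzero vector space $\mc{R}$. If $f_z(\tau)=0$ with $\tau\in\Theta_0$, then
\[
\frac{f_z(t)}{t-\tau}=\pi C(1+tS)^{-1}S(1+\tau S)^{-1}z_1
\]
belongs to $\mc{R}$ as well. Let $\nu\leq d$ be the largest number of zeros in $\Theta_0$, counted with multiplicity, of a nonzero element of $\mc{R}$. Write an extremal element as $(t-\tau_1)\cdots(t-\tau_\nu)g(t)$, where $g$ has no zeros in $\Theta_0$. Repeated division gives $(t-\tau_1)\cdots(t-\tau_k)g\in\mc{R}$ for $0\leq k\leq\nu$. Hence $pg\in\mc{R}$ for every polynomial $p$ of degree at most $\nu$, and the assertion follows.
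\end{proof}

\section{Classification of the solvability sets}

In this section $T$ and $V$ are surjective and $\inte I\neq\varnothing$. By Lemma \ref{krein} we can fix a fundamental decomposition $\EE_1=\EE_+\dotplus\EE_-$ with $S=S_+\oplus S_-$. Norms and orthogonality in $\EE_1$ refer to the associated Hilbert inner product. For a finite endpoint $\beta$ of $I(S)$, put $\EE^\beta=\EE_+$ if $-\beta=\min\sigma(S_+)$, and $\EE^\beta=\EE_-$ if $-\beta=\max\sigma(S_-)$. Every $\beta\in\Omega\setminus\Omega_0$ is such an endpoint.

\begin{Def}
An \emph{$\varepsilon$-perturbation} of $(T,V)$ is a pair $(T',V')$ of surjective operators between the same spaces such that $T'-T$ and $V'-V$ are compact with norm less than $\varepsilon$, $N(T')=N(T)$, $N(V')=N(V)$, and the interval of admissible parameters is again $I$. Its solvability sets are denoted by $\Lambda'(z)$.
\end{Def}

The operators $S$ and $C$ can be perturbed independently.

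\begin{lema}\label{pert}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $S'\in\mc{L}(\EE_1)$ satisfy $S'^\#=S'$ and $I(S')=I(S)$, and let $C'\in\mc{L}(\EE_1,\EE_0)$. Suppose that $S'-S$ and $C'-C$ are compact with norm less than $\delta$. Then some $\varepsilon$-perturbation of $(T,V)$ has the same spaces $\DD$, $\EE_0$, $\EE_1$, and has $S'$, $C'$ in place of $S$, $C$.
\end{lema}

\begin{proof}
Let $Y=S^{-1}S'$, so that $Y^\#=SYS^{-1}$. For small $\delta$, the binomial series in $Y-1$ defines an invertible square root $G$ of $Y$. The operator $G-1$ is compact, and its norm tends to $0$ with $\delta$. The series has real coefficients, so $G^\#=SGS^{-1}$ and $G^\#SG=SY=S'$. Define
\[
T'=(P_0+UGU^{-1}P_1)T,\qquad V'=(1+(C'-C)Q_1)V.
\]
The left factors are invertible, and they differ from the identity by compact operators whose norms tend to $0$ with $\delta$. They act as the identity on $\KK_0$ and $\EE_0$, respectively. Thus the nullspaces and the subspaces $\KK_j$, $\EE_j$, $\DD$ are unchanged.

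We have $Q_1V'=Q_1V$ and $P_1T'=UGQ_1V'$. So $U$ is replaced by $UG$, and $S$ by $G^\#SG=S'$. Also $T'^\dag UG=T^\dag U$, and \eqref{VTU} gives $Q_0V'T'^\dag UG=C+(C'-C)=C'$. Finally, the interval is unchanged by Lemma \ref{interval}.
\end{proof}

\begin{obs}\label{remove}
Suppose that $\Lambda(w)=\Omega\setminus\{\beta\}$ for some $w\in\EE$ and $\beta\in\Omega$. Since each $\mc{A}_\rho$ is a subspace, $\Lambda(z)$ and $\Lambda(z+w)$ agree outside $\beta$, and at most one of them contains $\beta$. So $\Lambda(z)\setminus\{\beta\}$ is a solvability set for every $z$.

If $\beta\in\Omega\setminus\Omega_0$, then \eqref{crit} shows that any $w\neq0$ with $Sw=-\beta w$ and $Cw\in\DD$ has this property. Here we use that $S$ is selfadjoint in a Hilbert inner product, so that $w\notin R(S_\beta)$.
\end{obs}

\begin{prop}\label{realfin}
Assume that $\N$ is not closed and $d<\infty$. Let $F\subseteq\Omega$ contain $\Omega_0$ or have at most $d$ elements. Then for every $\varepsilon>0$ there are an $\varepsilon$-perturbation and $z\in\EE$ with $\Lambda'(z)=F$.
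\end{prop}

\begin{proof}
Diagonalize $S_\pm$ in orthonormal bases. Move the eigenvalues of $S_+$ slightly up and those of $S_-$ slightly down, keeping fixed one copy of $\min\sigma(S_+)$ and one of $\max\sigma(S_-)$. This produces $S'$, as close to $S$ as we wish, with $I(S')=I(S)$ and with distinct nonzero eigenvalues $s_1,\dots,s_d$. Let $v_1,\dots,v_d$ be the corresponding orthonormal eigenvectors. We choose $C'$ close to $C$ and apply Lemma \ref{pert}.

If $F\supseteq\Omega_0$, use the density of $\DD$ to take $C'v_j\in\DD$ for all $j$. Then apply Remark \ref{remove}, starting from $\Lambda'(0)=\Omega$.

If $|F|\leq d$, fix $e\in\EE_0\setminus\DD$. As $e+\DD$ is dense in $\EE_0$, we can take $C'v_j\in e+\DD$ for all $j$. By Lemma \ref{interval}, the numbers $-s_j$ which lie in $\Omega$ are exactly the points of $\Omega\setminus\Omega_0$. Hence $\mc{J}=\{j:-s_j\notin F\}$ has $d-|F\setminus\Omega_0|\geq|F\cap\Omega_0|$ elements. So there is a partial fraction expansion
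\[
r(t):=\frac{\prod_{\rho\in F\cap\Omega_0}(t-1/\rho)}{\prod_{j\in\mc{J}}(1+ts_j)}=a_0-\sum_{j\in\mc{J}}\frac{a_j}{1+ts_j}.
\]
Numerator and denominator have no common zero, so $a_j\neq0$ for $j\in\mc{J}$. Put $z=a_0e+\sum_{j\in\mc{J}}a_jv_j$. We check \eqref{crit}, with $t=1/\rho$.

If $\rho\in\Omega_0$, the unique solution of $S'_\rho u=z_1$ satisfies $z_0-C'u\in r(t)e+\DD$. Thus $\rho\in\Lambda'(z)$ if and only if $\rho\in F$. If $\rho=-s_i\notin F$, then $a_i\neq0$ and $S'_\rho u=z_1$ has no solution. If $\rho=-s_i\in F$, then
\[
u=r(t)v_i+\sum_{j\in\mc{J}}\frac{a_j}{1+ts_j}\,v_j
\]
satisfies $S'_\rho u=z_1$ and $z_0-C'u\in\DD$.
\end{proof}

For $d=\infty$ we encode an $F_\sigma$ set by a series, using Baire's approximation of semicontinuous functions.

\begin{lema}\label{series}
For every $F_\sigma$ set $\Phi\subseteq\RR$ there are polynomials $q_1,q_2,\dots$ with rational coefficients such that $\Phi=\{t\in\RR:\sum_j|q_j(t)|^2<\infty\}$.
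\end{lema}

\begin{proof}
Write $\Phi$ as an increasing union of closed sets $\Phi_k$. The function $\varphi(t)=\inf\{k\in\NN:t\in\Phi_k\}$ is lower semicontinuous, and it is finite exactly on $\Phi$. The continuous functions
\[
\varphi_j(t)=\inf_{\tau\in\RR}\big(\min\{\varphi(\tau),j\}+j|t-\tau|\big),\qquad j\geq0,
\]
increase from $\varphi_0=0$ to $\varphi$. Choose $q_j$ within $2^{-j}$ of $(\varphi_j-\varphi_{j-1})^{1/2}$ on $[-j,j]$.
\end{proof}

\begin{prop}\label{realinf}
Assume that $\N$ is not closed and $d=\infty$. For every $\varepsilon>0$ there is an $\varepsilon$-perturbation such that every $F_\sigma$ subset of $\Omega$ equals $\Lambda'(z)$ for some $z\in\EE$.
\end{prop}

\begin{proof}
Take $\delta$ from Lemma \ref{pert} and put $\gamma=\delta/10$. The set $\Theta=\{1/\rho:\rho\in\Omega\}$ is closed in $\RR$ and contains $0$. Let $\Theta_n=\Theta\cap[-n,n]$.

Suppose that $\dim\EE_+=\infty$. Take $\mu$ in the essential spectrum of $S_+$, and let $H_n=(\mu,\mu+\gamma/n)$. (If $\dim\EE_+<\infty$, use $\EE_-$, $S_-$ and $H_n=(\mu-\gamma/n,\mu)$ instead; nothing else changes.) For $s\in H_n$ we have $-s\notin I(S)$, so $1+ts\neq0$ for all $t\in\Theta$.

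\smallskip
\emph{Step 1: rational approximation.} Consider the closed span in $C(\Theta_n)$ of the functions $t\mapsto(1+ts)^{-1}$, $s\in H_n$. Differentiation in $s$ shows that it contains
\[
\frac1{1+ts}\Big(\frac t{1+ts}\Big)^j\qquad\text{for all } j\geq0.
\]
Since $t\mapsto t/(1+ts)$ is real and injective, the Stone--Weierstrass theorem shows that this closed span is $C(\Theta_n)$.

Let $(g_n)_{n\geq1}$ be a sequence in which every polynomial with rational coefficients occurs infinitely often. We can split $\NN$ into consecutive finite nonempty blocks $B_n$, and find points $s_k\in H_n$ and scalars $a_k$ for $k\in B_n$, such that
\begin{equation}\label{approx}
\Big|\sum_{k\in B_n}\frac{a_k}{1+ts_k}-g_n(t)\Big|\leq2^{-n},\qquad t\in\Theta_n.
\end{equation}
Note that $|s_k-\mu|<\gamma$ and $s_k\to\mu$.

\smallskip
\emph{Step 2: the operator $S'$.} We create eigenvalues by the usual Weyl sequence argument. For each finite endpoint $\beta$ of $I(S)$, choose a unit vector $w_\beta\in\EE^\beta$ with $\|(S+\beta)w_\beta\|<\gamma$. Then choose an orthonormal sequence $(v_k)$ in $\EE_+$, orthogonal to the $w_\beta$, with $\|(S-\mu)v_k\|<\gamma2^{-k}$. Let $\Pi$ be the orthogonal projection onto the closed span of all these vectors. Define $Z$ by $Zv_k=s_kv_k$, $Zw_\beta=-\beta w_\beta$ and $Z=0$ on $N(\Pi)$. Put
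\[
S'=(1-\Pi)S(1-\Pi)+Z.
\]
The operator $E=S\Pi-Z$ is compact with $\|E\|\leq4\gamma$, and $S-S'=(1-\Pi)E+E^*$. So $S'-S$ is compact with norm less than $\delta$.

Moreover, $S'=S'_+\oplus S'_-$ with $S'_\pm$ selfadjoint. The lower bound of $S_+$ and the upper bound of $S_-$ remain valid for $S'_+$ and $S'_-$, and they are attained at the vectors $w_\beta$. Therefore $S'^\#=S'$ and $I(S')=I(S)$.

\smallskip
\emph{Step 3: the operator $C'$.} Regard $\EE_0$ as a Hilbert space. Let $W:\M\to\EE_0$ be the restriction of $V$ to $\M=N(T)\ominus(N(T)\cap N(V))$. It is injective, and its range $\DD$ is dense and not closed. Choose $p_k\in\M$ with $\|Cv_k-Wp_k\|<\gamma2^{-k}$. Then choose $\eta_n>0$ so small that
\begin{equation}\label{eta}
\eta_n\sum_{k\in B_n}\frac{|a_k|\,(1+\|p_k\|)}{|1+ts_k|}\leq2^{-n},\qquad t\in\Theta_n.
\end{equation}

Since $W^*W$ is injective and not invertible, its spectrum accumulates at $0$. Pick unit vectors $m_n$ in its spectral subspaces for pairwise disjoint compact subintervals of $(0,\infty)$. Take these intervals so close to $0$ that
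\[
|B_n|\,\eta_n^{-1}\|Wm_n\|<\gamma2^{-n}.
\]
The $m_n$ are orthonormal, and $m_n=W^*e_n$ for some $e_n\in\EE_0$. Define
\[
C'v_k=W(p_k+\eta_n^{-1}m_n),\qquad k\in B_n.
\]
Let $C'w_\beta$ be a vector of $\DD$ within $\gamma$ of $Cw_\beta$, and let $C'=C$ on $N(\Pi)$. Then $C'-C$ is a sum of operators of rank at most one whose norms add up to at most $4\gamma$. Lemma \ref{pert} now provides an $\varepsilon$-perturbation with operators $S'$ and $C'$.

\smallskip
\emph{Step 4: the data.} For $t\in\Theta$ put
\[
u_n(t)=\eta_n\sum_{k\in B_n}\frac{a_k}{1+ts_k}\,v_k.
\]
Then $(1+tS')u_n(t)=u_n(0)$ and $C'u_n(t)=W\big(g_n(t)m_n+\xi_n(t)\big)$, where
\[
\xi_n(t)=\Big(\sum_{k\in B_n}\frac{a_k}{1+ts_k}-g_n(t)\Big)m_n+\eta_n\sum_{k\in B_n}\frac{a_k}{1+ts_k}\,p_k.
\]
By \eqref{approx} and \eqref{eta}, $\|u_n(t)\|\leq2^{-n}$ and $\|\xi_n(t)\|\leq2^{1-n}$ whenever $n\geq|t|$.

Given $\Sigma\subseteq\NN$, the series $u(t)=\sum_{n\in\Sigma}u_n(t)$ and $\xi(t)=\sum_{n\in\Sigma}\xi_n(t)$ therefore converge for every $t\in\Theta$. Put $z=u(0)\in\EE_1$. Then
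\[
(1+tS')u(t)=z,\qquad C'u(t)=W\xi(t)+\sum_{n\in\Sigma}g_n(t)Wm_n.
\]
We claim that
\begin{equation}\label{key}
C'u(t)\in\DD\iff\sum_{n\in\Sigma}|g_n(t)|^2<\infty.
\end{equation}
If the sum is finite, then $\sum_{n\in\Sigma}g_n(t)m_n$ converges in $\M$, and so $C'u(t)\in\DD$. Conversely, suppose that $\sum_{n\in\Sigma}g_n(t)Wm_n=Wm$ with $m\in\M$. Taking the inner product with $e_n$ gives $g_n(t)=\PI{m}{m_n}$ for $n\in\Sigma$. Bessel's inequality completes the proof of \eqref{key}.

Now let $F\subseteq\Omega$ be an $F_\sigma$ set. Then $\Phi=\{1/\rho:\rho\in F\}$ is a countable union of compact sets. Take the polynomials $q_j$ of Lemma \ref{series}, choose $n_1<n_2<\cdots$ with $g_{n_j}=q_j$, and let $\Sigma=\{n_j:j\geq1\}$. By \eqref{crit} and \eqref{key}, $F\subseteq\Lambda'(z)$.

For $\rho\in\Omega_0$ the vector $u(1/\rho)$ is the only solution of $S'_\rho u=z$. Hence $\Lambda'(z)\cap\Omega_0=F\cap\Omega_0$. Thus $\Lambda'(z)\setminus F$ consists of at most two endpoints $\beta$, and these can be removed by applying Remark \ref{remove} with the vectors $w_\beta$.
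\end{proof}

We can now give the classification.

\begin{thm}\label{main}
Let $T\in\mc{L}(\HH,\KK)$ and $V\in\mc{L}(\HH,\EE)$ be surjective, with $\inte I\neq\varnothing$. Let $\N=N(T)+N(V)$ and $d=\dim\N^\bot$. Let $\mathfrak{F}$ be the family of
\begin{enumerate}
\item[(a)] the subsets of $\Omega$ which contain $\Omega_0$, if $\N$ is closed;
\item[(b)] the subsets of $\Omega$ which contain $\Omega_0$ or have at most $d$ elements, if $\N$ is not closed and $d<\infty$;
\item[(c)] all $F_\sigma$ subsets of $\Omega$, if $\N$ is not closed and $d=\infty$.
\end{enumerate}
Then $\Lambda(z)\in\mathfrak{F}$ for every $z\in\EE$. Conversely, for every $F\in\mathfrak{F}$ and $\varepsilon>0$ there are an $\varepsilon$-perturbation of $(T,V)$ and $z\in\EE$ with $\Lambda'(z)=F$. In case {\rm(a)} the pair $(T,V)$ itself will do, and in case {\rm(c)} the perturbation can be chosen independently of $F$.
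\end{thm}

\begin{proof}
In the three cases, $\Lambda(z)\in\mathfrak{F}$ by Corollary \ref{adm}(1), Proposition \ref{finite}(1) and Theorem \ref{general}(1), respectively. In cases (b) and (c) the converse is given by Propositions \ref{realfin} and \ref{realinf}.

In case (a) we have $\DD=\EE_0$, so \eqref{crit} reduces to $z_1\in R(S_\rho)$. Let $\beta\in\Omega\setminus\Omega_0$. On $\EE^\beta$ the operator $S_\beta$ is not surjective, while $S_\rho$ is invertible for every other $\rho\in\Omega$. So some $w\in\EE^\beta$ has $\Lambda(w)=\Omega\setminus\{\beta\}$. Now apply Remark \ref{remove}, starting from $\Lambda(0)=\Omega$.
\end{proof}

Case (c) occurs both in the indefinite setting of \cite{GMM} and in the classical one.

\begin{cor}\label{example}
Let $0<\rho_-<\rho_+<\infty$. There are surjective operators $T$ and $V$ between separable spaces, with $V^\#V$ indefinite and $I=[\rho_-,\rho_+]$, whose solvability sets are exactly the $F_\sigma$ subsets of $[\rho_-,\rho_+]\cup\{\infty\}$. There are also surjective operators between separable Hilbert spaces whose solvability sets are exactly the $F_\sigma$ subsets of $(0,\infty]$.
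\end{cor}

\begin{proof}
Let $\HH=(\ell^2)^4$, let $\Delta=\operatorname{diag}(1/n)$, and define
\[
T(a,b,g,h)=(a,g,h),\qquad V(a,b,g,h)=(a+\Delta b,g,h).
\]
Then $\N=R(\Delta)\times\ell^2\times\{0\}\times\{0\}$ is not closed, and $d=\infty$. Let $\KK$ and $\EE$ be $(\ell^2)^3$ with the quadratic forms
\[
\|a\|^2-\rho_-\|g\|^2+\rho_+\|h\|^2\qquad\text{and}\qquad\|a\|^2+\|g\|^2-\|h\|^2,
\]
respectively. Then $I=[\rho_-,\rho_+]$. With the usual inner products instead, $I=[0,\infty)$. In both cases the perturbation given by Theorem \ref{main}(c) has the required properties.
\end{proof}

In particular, a datum can have smoothing splines for exactly the nonzero rational admissible parameters. It can also have them for every nonzero admissible parameter and have no interpolating spline, or the reverse. On the other hand, Theorem \ref{general}(1) and Baire's theorem show that $\Lambda(z)\cap\RR$ is never the set of irrational points of a nondegenerate interval.

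\begin{obs}
The perturbation in Theorem \ref{main} cannot be omitted in general. The unperturbed pair in the last proof has $C=0$. By Corollary \ref{adm}(3), each of its solvability sets contains $\Omega_0$ or is disjoint from it. Letting $g$ and $h$ range over nonzero finite-dimensional spaces gives the same conclusion in case (b).
\end{obs}

\end{document}
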